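# A SHORT PROOF OF THE SUPPORT SEPARATION THEOREM AND AN APPLICATION TO SURROGATE REVERSE DUALITY

Claude

*Autonomous unpublished manuscript*

Let $A$ be a nonempty closed convex set in a Hausdorff locally convex space, with recession cone $C$, and let $x_0\notin A$. Tran Quoc Chien proved that $\psi(x_0)=\sup\psi(A)$ for some nonzero continuous linear functional $\psi$, provided that $C$ contains no hyperplane, the convex hull of $A$ and $x_0$ has interior points, and $A\not\subset\operatorname{int}(x_0+C)$. We give a short proof that uses only the standard separation theorems and the intermediate value theorem. It also shows that the assumption on the convex hull can be omitted when $A\not\subset x_0+C$. A reverse duality formula follows under the corresponding hypotheses.

## 1. INTRODUCTION

A point $x_0$ outside a nonempty closed convex subset $A$ of a locally convex space can be strictly separated from $A$. Surrogate duality for reverse convex constraints calls for an equality in place of the strict inequality:

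*When is there a nonzero continuous linear functional whose supremum over $A$ is exactly its value at $x_0$?*

The question goes back to I. Singer [1, 2], who worked in normed spaces (see the account in [3]). Tran Quoc Chien [3] treated Hausdorff locally convex spaces. His Theorem 2.1 covers bounded sets. His main result, Theorem 2.6, allows unbounded ones; the introduction of [3] misprints its number as 2.16.

The proof in [3] is the only earlier proof of that result known to us. It cuts the convex hull of $x_0$ and $A$ by a hyperplane and studies the half-lines and the boundary points of the section. This takes four lemmas, an analysis of five planar configurations, and a comparison of the algebraic and topological boundaries of the section. Remark 2.8 of [3] indicates a shortcut for one of the lemmas.

The proof of Theorem 2.2 below needs none of this geometry. It asks only whether $A-x_0$ lies in the recession cone. If so, a supporting functional of that cone solves the problem. If not, the support function of $A-x_0$ takes finite values of both signs, and it vanishes somewhere between them.

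The ingredients are known. The intermediate value argument is the one used for bounded sets in [3, Theorem 2.1], and supporting a cone along one of its rays is the idea of [3, Lemma 2.5]. Our Lemma 2.1 is one half of the classical polarity between recession and barrier cones (see [4, § 14] and [5, Section 2]). The contribution of this note is the case distinction above, together with a perturbation that keeps the interpolating functionals nonzero. With these, one argument proves both the bounded and the unbounded theorem of [3].

The last section records the consequence for surrogate reverse duality.

## 2. THE SUPPORT SEPARATION THEOREM

Throughout, $X$ is a real Hausdorff locally convex space with origin $\theta$ and continuous dual $X^*$. A set is *solid* if its interior is nonempty. We use the two standard separation theorems (see [6]) for a nonempty convex set $M\subset X$.

**(S1)** If $M$ is closed and $x\notin M$, then $\sup\varphi(M)<\varphi(x)$ for some $\varphi\in X^*$.

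**(S2)** If $M$ is solid and $x\notin\operatorname{int}M$, then $\sup\varphi(M)\le\varphi(x)$ for some nonzero $\varphi\in X^*$.

The *recession cone* of a set $A$ is

$$C_A=\{u\in X\mid b+tu\in A\ \text{ for all } b\in A,\ t\ge 0\}.$$

Directly from this definition, $C_A$ is a convex cone containing $\theta$.

**2.1. Lemma.** Let $A$ be nonempty, closed and convex, and let $u\notin C_A$. Then some $g\in X^*$ is bounded above on $A$ and satisfies $g(u)>0$.

*Proof.* There are $b\in A$ and $t>0$ with $b+tu\notin A$. By (S1), some $g\in X^*$ satisfies $g(b)\le\sup g(A)<g(b)+t\,g(u)$. □

The first assertion of the next theorem is [3, Theorem 2.6]. The sign $\not\subset$ in (c) is misprinted as $\notin$ in the statement there.

**2.2. Theorem.** Let $A\subset X$ be nonempty and convex, let $x_0\notin\overline A$, and put $C=C_{\overline A}$. Assume that

(a) $C$ contains no closed hyperplane;

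(b) $\operatorname{co}(\{x_0\}\cup\overline A)$ is solid;

(c) $\overline A\not\subset\operatorname{int}(x_0+C)$.

Then some nonzero $\psi\in X^*$ satisfies

$$\psi(x_0)=\sup\psi(\overline A).\tag{2.1}$$

If $\overline A\not\subset x_0+C$, then (a) alone suffices.

*Proof.* After closing and translating $A$, we may assume that $A=\overline A$ and $x_0=\theta$. Write $s(\varphi)=\sup\varphi(A)$. We need $\psi\neq 0$ with $s(\psi)=0$.

(i) *Suppose that $A\subset C$.* Then $C$ contains $\operatorname{co}(\{\theta\}\cup A)$, so it is solid by (b). By (c) there is $a\in A\setminus\operatorname{int}C$, and (S2) gives $\psi\ne0$ with $\psi\le\psi(a)$ on $C$. Since $\theta$ and $2a$ lie in $C$, we get $\psi(a)=0$. As $a\in A\subset C$, it follows that $s(\psi)=0$.

(ii) *Suppose that $A\not\subset C$.* Apply (S1) to $\theta\notin A$, and Lemma 2.1 to a point of $A\setminus C$. This gives $f,g\in X^*$, necessarily nonzero, with

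$$s(f)<0<s(g)<\infty.\tag{2.2}$$

We may take $f$ and $g$ linearly independent. Indeed, if they are proportional, then by (a) their common kernel contains some $v\notin C$. Lemma 2.1 gives $h$ with $s(h)<\infty$ and $h(v)>0$. For small $\varepsilon>0$ we have $s(f+\varepsilon h)\le s(f)+\varepsilon s(h)<0$. Moreover, $f+\varepsilon h$ is not a multiple of $g$, since it does not vanish at $v$. So we replace $f$ by $f+\varepsilon h$.

Now put

$$p(t)=s\big((1-t)f+tg\big),\qquad 0\le t\le1.$$

As a supremum of affine functions, $p$ is convex and lower semicontinuous. The bound $p(t)\le(1-t)p(0)+t\,p(1)$ shows that it is finite, hence continuous on $(0,1)$, and that it is upper semicontinuous at $0$ and $1$. Thus $p$ is continuous on $[0,1]$, and by (2.2) it vanishes at some $t$. The functional $\psi=(1-t)f+tg$ has $s(\psi)=0$ and is nonzero by independence. This case used neither (b) nor (c). □

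The following remarks are complements and play no part in the proof.

**2.3. Remark 1.** If $A$ is bounded and $\dim X\ge2$, then $C=\{\theta\}$, so (a) holds and case (ii) applies. Hence Theorem 2.2 also contains [3, Theorem 2.1].

**2.4. Remark 2.** Condition (b) cannot be omitted in case (i). Let $P$ be the cone of nonnegative sequences in $X=\ell^2$, and take $e=(1/n)_{n\ge1}$, $A=e+P$ and $x_0=\theta$. The cone $C=P$ contains no line and has empty interior, so (a) and (c) hold. A nonzero functional $\psi$ that is bounded above on $A$ has nonpositive coordinates. Therefore $\sup\psi(A)=\psi(e)<0$, and (2.1) fails.

**2.5. Remark 3.** Under (a), (b) and (c), one can choose $\psi$ so that the supremum in (2.1) is attained. This is not stated in [3, Theorem 2.6], but the argument there yields it, so we show how to recover it. In case (i) the supremum is attained at $a$.

In case (ii), keep the normalization of the proof and the independent pair $f,g$ satisfying (2.2). The set $K=\bigcup_{t>0}tA$ is convex, and it is solid by (b). The half-space $\{g>0\}$ meets $K$, since $s(g)>0$. By independence it also meets $\ker f$, which is disjoint from $K$. Being connected, it contains a boundary point $x$ of $K$.

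Take a net $x_i=t_ib_i\to x$ with $t_i>0$ and $b_i\in A$. By (2.2),

$$g(x_i)/s(g)\le t_i\le f(x_i)/s(f).$$

So a subnet of $(t_i)$ converges to some $t\in(0,\infty)$, and $b=x/t$ lies in the closed set $A$. By (S2) there is $\psi\neq0$ with $\psi\le\psi(tb)$ on $K$. All positive multiples of $b$ lie in $K$, whence $\psi(b)=0=\max\psi(A)$. A similar limit argument for finite-dimensional convex bodies without asymptotic directions appears in [7, Lemma 6.5].

## 3. AN APPLICATION TO SURROGATE REVERSE DUALITY

Let $A$ be a nonempty convex proper subset of $X$, and put $G=X\setminus A$. The surrogate reverse dual of a maximization problem over $G$ replaces $G$ by the sets

$$\Delta_d=\{x\in X\mid d(x)=\sup d(A)\},\qquad d\in X^*\setminus\{0\}.$$

Each of them is a closed hyperplane or is empty. We use the convention $\sup\emptyset=-\infty$.

**3.1. Theorem.** Assume that $C=C_{\overline A}$ contains no closed hyperplane and that one of the following conditions holds:

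(i) $A$ is solid, and $\overline A\not\subset x+\operatorname{int}C$ for every $x\in G$;

(ii) $A$ is closed, and $A\not\subset x+C$ for every $x\in G$.

Then

$$G\subset\bigcup_{d\ne0}\Delta_d\subset\overline G,\tag{3.1}$$

and every lower semicontinuous function $F:X\to[-\infty,+\infty]$ satisfies

$$\sup_{x\in G}F(x)=\sup_{d\neq0}\ \sup_{x\in\Delta_d}F(x).\tag{3.2}$$

*Proof.* Let $x\in G$. If $x\notin\overline A$, then Theorem 2.2 places $x$ in some $\Delta_d$. If $x\in\overline A$, then $A$ is not closed, so (i) holds. In that case (S2) gives $d\ne0$ with $\sup d(A)\le d(x)$, and equality holds by continuity. This proves the first inclusion.

A nonzero linear functional has no local maximum. Hence each $\Delta_d$ lies in $X\setminus\operatorname{int}A=\overline G$, which proves (3.1). Finally, the closed set $\{F\le\sup F(G)\}$ contains $G$ and therefore $\overline G$, so (3.2) follows from (3.1). □

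**3.2. Remark.** The inclusions (3.1) are the geometric step in the vector duality results [3, Theorems 3.9 and 3.10]. Condition (i) is the one used in Theorem 3.10 there. For $\dim X\ge2$, condition (ii) covers the closed bounded sets of Theorem 3.9, but it requires neither boundedness nor interior points.
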